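\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{When Sampled Negative Curvature Is Better\\ Than True Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the left-most eigenvector of a sampled Hessian can be a better search direction than that of the true Hessian. We study the stochastic gradient method with ``curvature noise'' of Curtis and Robinson on Gaussian single-index problems in dimension $n$, with batch sizes proportional to $n$. The sign of an explicit quantity decides whether the method leaves a second-order stationary region and approaches a solution in $O(1)$ iterations or needs $e^{\Omega(n)}$ iterations. At a degenerate saddle point, for large batches, it escapes when the Hessian noise has more than twice as much variance along the hidden direction as along the others, and it stalls when the ratio is below two. This yields recovery from $O(n)$ samples on problems of arbitrarily large information exponent. We also give a problem on which the method leaves a spurious local minimizer and approaches a global one in $O(1)$ iterations, while the same iteration needs exponential time if it is given the exact Hessian, or only a sufficiently larger Hessian batch.

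\medskip\noindent\textbf{Keywords:} nonconvex optimization, negative curvature, stochastic optimization, subsampled Hessians, single-index models
\end{abstract}

\section{Introduction}

Many nonconvex problems in machine learning are solved by algorithms that see the objective only through mini-batches. The stochastic gradient (SG) method can make very slow progress on such problems, and a common remedy is to add noise to its steps. In high dimensions, however, isotropic noise has almost no component along the few directions that matter.

Curtis and Robinson \cite[\S3.1]{CR} proposed a structured alternative, which they call \emph{curvature noise}. One computes a left-most eigenvector of an unbiased Hessian estimate and, if the eigenvalue is negative, adds a random zero-mean multiple of this vector to the SG step. They proved that this preserves the first-order guarantees of SG. In their work and in its successors, the estimate stands in for the true Hessian, and its sampling error is a cost to be controlled.

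Our purpose is to ask whether this error can instead be the reason that the method works. An eigenvector depends nonlinearly on the matrix, so it responds to the variance of the estimate as well as to its mean. In a learning problem the variance depends on the labels, and it can single out a direction that the mean does not favor. We show that this effect can change the iteration complexity from exponential in the dimension to constant, and we determine when it does so in the standard model for training a single neuron.

\subsection{Contributions}

We consider single-index problems on the unit sphere in $\R^n$, with gradient batches of size $n$ and Hessian batches of size $\lceil\delta n\rceil$.

\begin{itemize}
\item We prove a dichotomy for curvature noise. An explicit function $\Gamma$ measures whether the sampled eigenvector sees the hidden direction. If $\Gamma>0$ at every obstacle to gradient descent, then the method approaches the hidden vector in a number of iterations independent of $n$; see \S\ref{sec.fast}. If $\Gamma<0$ at one obstacle, other than a strict saddle point at initialization, then it needs exponentially many iterations for all small fixed stepsizes; see \S\ref{sec.slow}.
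\item At a degenerate saddle point, and for large $\delta$, the criterion is that a ratio of variances exceeds~$2$; see \S\ref{sec.large} and \S\ref{sec.saddle}. For every even $j\ge4$, this gives problems of information exponent $j$ that the method solves to any fixed accuracy with $O(n)$ samples.
\item We show that sampled curvature can be exponentially better than exact curvature; see \S\ref{sec.spurious}. At the spurious minimizers in our example, the hidden direction is the \emph{right-most} eigenvector of the true Hessian, yet it is correlated with the \emph{left-most} eigenvector of the estimate.
\end{itemize}

\subsection{Prior Related Work}

Second-order guarantees are known for SG with isotropic noise \cite{Ge} and for negative curvature methods with inexact Hessians \cite{Arjevani,Berahas,LiuYang}. The latter results, including the recent high-probability theory in \cite{Berahas}, improve as the Hessian error decreases. Their goal is an approximate second-order stationary point. In our examples, a random starting point already is one.

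For single-index problems, online SG requires about $n^{j-1}$ samples, where the information exponent $j\ge3$ is the order of degeneracy of the initial saddle point \cite{BGJ}. Smoothing and averaged Langevin dynamics reduce this to about $n^{j/2}$ and $n^{\lceil j/2\rceil}$, respectively \cite{Damian,Wei}. Reusing batches implicitly transforms the labels and gives nearly linear sample sizes for many problems \cite{Arnaboldi,Dandi,Lee}, and full-batch gradient descent attains a linear sample size for a truncated quadratic link, for which $j=2$ \cite{Kovacevic}. The idea that nonlinear use of a batch can overcome the information exponent comes from this literature. Linear sample sizes are also attained by spectral estimators with a label transformation designed for the problem \cite{MM}. We do not improve on their statistical thresholds. Our results concern a general-purpose iteration applied to a given loss.

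The closest technical work concerns the spectra of weighted Gaussian covariance matrices. Up to a change of variables, the limits in Theorem~\ref{th.eig} are those of Lu and Li \cite{LuLi}, extended to signed weights in \cite{MM}. Lu and Li also observed that informative and uninformative phases can alternate as the sample grows, although they assume that the hidden direction is the relevant extreme eigenvector of the mean matrix. For Hessians, see \cite{BGHJ,Liao,MW}. In particular, Montanari and Wang \cite{MW} locate a spectral transition along full-batch gradient descent and leave its connection with the subsequent escape as a hypothesis. For curvature noise, which uses fresh samples, we prove such a connection in both directions. We include a proof of Theorem~\ref{th.eig} because we need exponentially small failure probabilities, uniformly over the iterates, with no condition on the edge of the weight distribution. The new results are the complexity dichotomy and the separations that follow from it.

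\section{Sampled Curvature}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n,\ \|x\|=1}\ f(x),\quad\text{where}\quad f(x):=\E[\ell(a^Tx,y)],
\end{equation}
and denote its optimal value by $f_{\inf}$. Norms are Euclidean or spectral unless marked otherwise. The feature vector is $a\sim N(0,I_n)$, and the law of the label $y$ given $a$ depends only on $|a^T\theta|$, for an unknown unit vector $\theta$. Neither this law nor $\ell$ depends on $n$. Primes on $\ell$ denote derivatives in its first argument.

For a unit vector $x$ with \emph{overlap} $m:=\theta^Tx\in(-1,1)$, define
\[
P:=I-xx^T,\quad u:=\frac{\theta-mx}{\sqrt{1-m^2}},\quad Z:=a^Tx,\quad G:=a^Tu,\quad T:=\ell''(Z,y).
\]
With $U:=a^T\theta$ and a standard normal $V$ independent of $(U,y)$, we can write
\begin{equation}\label{eq.coupling}
Z=mU+\sqrt{1-m^2}\,V\quad\text{and}\quad G=\sqrt{1-m^2}\,U-mV.
\end{equation}
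Expectations of functions of $(Z,G,y)$ thus depend only on $m$, which we often suppress.

\begin{assumption}\label{ass}
The functions $\ell$, $\ell'$, and $\ell''$ are bounded, measurable, and continuous in the first argument, with $\ell$ scaled so that $|\ell''|\le1$. The batch ratio $\delta$ satisfies $\delta\,\E[T^2]\ge10$ for all $m\in(-1,1)$.
\end{assumption}

This assumption is in force throughout. We have $f(x)=\Phi(m)$ for an even continuous function $\Phi$, which is smooth on $(-1,1)$ since it is an integral against a Gaussian density. The gradient and Hessian of $f$ on the sphere are
\begin{equation}\label{eq.true}
\grad f=\sqrt{1-m^2}\,\Phi'(m)u\quad\text{and}\quad \Hess f=(1-m^2)\Phi''(m)uu^T-m\Phi'(m)P.
\end{equation}
Hessians are always regarded as operators on the tangent space $x^\perp$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$. We write $X\approx Y$ if, for each $\epsilon>0$, one has $|X-Y|\le\epsilon$ w.o.p. We use three standard facts \cite{Vershynin}.
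\begin{itemize}
\item An average of at least $n$ independent, identically distributed variables with bounded subexponential norm is $\approx$ its mean (Bernstein's inequality).
\item A standard Gaussian $b\times p$ matrix with $b\ge\max\{p,n\}$ has norm at most $3\sqrt b$ w.o.p., and its norm divided by $\sqrt b$ has bounded moments of every order.
\item If $z$ has independent standard normal or random sign entries, then, for an absolute $c>0$,
\[
\Prob(|z^TAz-\tr A|>t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big)
\]
(the Hanson--Wright inequality).
\end{itemize}

\subsection{Two-Step Method}

Let $b:=\lceil\delta n\rceil$. From two independent batches, form the unbiased estimates
\begin{equation}\label{eq.est}
g:=\frac1n\sum_{i=1}^n\ell'(\tilde a_i^Tx,\tilde y_i)P\tilde a_i\quad\text{and}\quad H:=M-\hat\mu P,
\end{equation}
where
\[
M:=\frac1b\sum_{i=1}^bT_i\,Pa_ia_i^TP\quad\text{and}\quad \hat\mu:=\frac1b\sum_{i=1}^b\ell'(Z_i,y_i)Z_i\approx\mu:=\E[\ell'(Z,y)Z].
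\]
Comparing $\E[H]$ with \eqref{eq.true} gives
\begin{equation}\label{eq.ident}
\E[T]-\mu=-m\Phi'(m)\quad\text{and}\quad \E[T(G^2-1)]=(1-m^2)\Phi''(m).
\end{equation}
Algorithm~\ref{alg} is \cite[Algorithm~3]{CR} with these estimates and with a normalization that keeps the iterates on the sphere. We write $m_k:=\theta^Tx_k$.

\begin{algorithm}[ht]
\caption{Two-Step Method with Curvature Noise on the Sphere}\label{alg}
\begin{algorithmic}[1]
\Require a unit vector $x_1$ and stepsizes $\{\alpha_k\}$ and $\{\beta_k\}$
\For{$k=1,2,\dots$}
\State compute $g_k$ and $H_k$ at $x_k$ by \eqref{eq.est}, using fresh samples
\State \textbf{if} $H_k\succeq0$ \textbf{then} set $d_k\gets0$ \textbf{else} let $d_k$ be a unit left-most eigenvector of $H_k$
\State draw $\omega_k$ uniformly from $[-1,1]$ and set $h_k\gets-\alpha_kg_k+\beta_k\omega_kd_k$
\State set $x_{k+1}\gets(x_k+h_k)/\|x_k+h_k\|$
\EndFor
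\end{algorithmic}
\end{algorithm}

Since $h_k$ is tangent and projection onto the unit ball is nonexpansive,
\begin{equation}\label{eq.update}
m_{k+1}=\frac{m_k+\theta^Th_k}{\sqrt{1+\|h_k\|^2}}\quad\text{and}\quad|m_{k+1}-m_k|\le\|h_k\|.
\end{equation}
The standard facts above show, uniformly in $x$, that $\|g\|$ has bounded moments and that
\begin{equation}\label{eq.grad}
\|g\|\le C_g:=3\sup|\ell'|\ \ \text{w.o.p.}\quad\text{and}\quad\theta^Tg\approx\psi(m):=(1-m^2)\Phi'(m).
\end{equation}

\subsection{The Left-Most Eigenpair}

For $s\in(0,\frac12]$, define
\[
\Lambda_0(s):=-\frac1{\delta s}+\E\Big[\frac{T}{1+sT}\Big]\quad\text{and}\quad\Lambda_1(s):=\E\Big[\frac{TG^2}{1+sT}\Big].
\]
One has $\Lambda_1'<0$. The function
\begin{equation}\label{eq.der}
s^2\Lambda_0'(s)=\frac1\delta-\E\Big[\Big(\frac{sT}{1+sT}\Big)^2\Big]
\end{equation}
is strictly decreasing, positive near $0$, and at most $1/\delta-\E[T^2]/9<0$ at $s=\frac12$. Hence $\Lambda_0$ has a unique maximizer $s_*\in(0,\frac12)$. The quantity that governs the algorithm is
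\begin{equation}\label{eq.Gamma}
\Gamma(m):=\Lambda_0(s_*)-\Lambda_1(s_*).
\end{equation}
The function $\min\{\Lambda_0,\Lambda_1\}$ also has a unique maximizer $s_\circ$. If $\Gamma\le0$, then $s_\circ=s_*$. Otherwise, $s_\circ$ is the point of $(0,s_*)$ at which $\Lambda_0=\Lambda_1$. Set
\[
\Lambda(m):=\Lambda_0(s_\circ)=\max_s\min\{\Lambda_0(s),\Lambda_1(s)\}\quad\text{and}\quad\rho(m):=\frac{\Lambda_0'(s_\circ)}{\Lambda_0'(s_\circ)-\Lambda_1'(s_\circ)}.
\]
Thus $\rho>0$ if $\Gamma>0$, and $\rho=0$ otherwise. By \eqref{eq.coupling}, dominated convergence, and uniqueness of the maximizers, the functions $\Gamma$, $\Lambda$, $\mu$, and $\rho$ are continuous and even in $m$.

The next three results hold uniformly for $m$ in compact subsets of $(-1,1)$. It suffices to prove them along sequences of dimensions and points whose overlaps converge, with the deterministic quantities evaluated at the limit. Indeed, a failure of uniformity would produce such a sequence along which the failure probability is not exponentially small.

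In the proofs we put $p:=n-2$ and write $Pa_i=(G_i,z_i)\in\R\times\R^p$ in an orthonormal basis that starts with $u$. The matrix $W$ with rows $z_i^T$ is standard Gaussian and independent of all $(T_i,G_i)$.

\begin{lemma}\label{lem.lower}
Fix $s\in(0,\frac12]$ and $\epsilon>0$. Then, w.o.p., every unit tangent vector $v$ satisfies
\[
v^TMv\ge q\Lambda_1(s)+(1-q)\Lambda_0(s)-\epsilon,\quad\text{where}\quad q:=(u^Tv)^2.
\]
\end{lemma}
\begin{proof}
Let $\mathcal S\subset\R^b$ be compact, and let $\mathsf g\in\R^b$, $\mathsf h\in\R^p$, and $\mathsf z\in\R$ be independent standard Gaussians. Gordon's comparison theorem \cite{Gordon} shows that, with $w$ and $e$ ranging over unit vectors,
\[
\min_{w,\ t\in\mathcal S}\max_e\,[e^TWw+\mathsf z-e^Tt]\quad\text{stochastically dominates}\quad\min_{w,\ t\in\mathcal S}\max_e\,[e^T\mathsf g+w^T\mathsf h-e^Tt].
\]
The second variable equals $\dist(\mathsf g,\mathcal S)-\|\mathsf h\|$. Restricting to $\mathsf z\le0$ therefore gives
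\begin{equation}\label{eq.gordon}
\Prob(Ww\in\mathcal S\text{ for some unit }w)\le2\,\Prob(\dist(\mathsf g,\mathcal S)\le\|\mathsf h\|).
\end{equation}

Fix $q\in[0,1]$ and put $L_q:=q\Lambda_1(s)+(1-q)\Lambda_0(s)$. Up to sign, $v=(\sqrt q,\sqrt{1-q}\,w)$ with $\|w\|=1$. Then $v^TMv=J(Ww)$, where
\[
J(t):=\frac1b\sum_iT_i(\sqrt q\,G_i+\sqrt{1-q}\,t_i)^2.
\]
When $1+sT>0$, minimizing over $\xi$ shows that $T\xi^2+(\xi-\xi')^2/s\ge T\xi'^2/(1+sT)$. Hence every $t$ with $\|t-\mathsf g\|\le\|\mathsf h\|$ satisfies
\[
J(t)\ge\frac1b\sum_i\frac{T_i(\sqrt q\,G_i+\sqrt{1-q}\,\mathsf g_i)^2}{1+sT_i}-\frac{(1-q)\|\mathsf h\|^2}{bs}\approx L_q.
\]
Apply \eqref{eq.gordon}, conditionally on all $(T_i,G_i)$, to $\mathcal S:=\{t:\|t\|\le3\sqrt b,\ J(t)\le L_q-\epsilon/2\}$. Since $\|W\|\le3\sqrt b$ w.o.p., this proves the claim for this $q$, with $\epsilon/2$ in place of $\epsilon$. As $\|M\|$ is bounded w.o.p., a sufficiently fine finite grid of values of $q$ gives the result.
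\end{proof}

\begin{lemma}\label{lem.upper}
For each $\epsilon>0$, w.o.p., $\lambda_{\min}(M)<\Lambda+2\epsilon$.
\end{lemma}
\begin{proof}
Put $\lambda:=\Lambda+\epsilon$ and $\mathcal E:=\{\lambda_{\min}(M)\ge\lambda+\epsilon\}$. In this proof, assertions are made on $\mathcal E$ and may fail on a subset of exponentially small probability. Define
\[
B:=\frac1b\sum_iT_iz_iz_i^T,\quad R:=(B-\lambda I)^{-1},\quad Q:=\frac1bWRW^T,\quad\hat s:=\frac1b\tr R.
\]
Since $B$ is a principal submatrix of $M$, we have $0\prec R\preceq\epsilon^{-1}I$. Also, $\|B\|\le9$ and $\|Q\|\le9/\epsilon$. In particular, $c_0\le\hat s\le1/\epsilon$ for a constant $c_0\in(0,\frac12)$.

We first estimate the diagonal of $Q$. The matrix $B_i:=B-T_iz_iz_i^T/b$ and a unit left-most eigenvector $w_i$ of it are independent of $z_i$. Since
\[
\lambda_{\min}(B)\le\lambda_{\min}(B_i)+(w_i^Tz_i)^2/b,
\]
we have $\lambda_{\min}(B_i)\ge\lambda+\epsilon/2$ for all $i$. Let $R_i:=(B_i-\lambda I)^{-1}$. The Hanson--Wright inequality, applied conditionally on $B_i$, and the fact that $R-R_i$ has rank at most one give
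\[
\kappa_i:=z_i^TR_iz_i/b\approx\tr R_i/b\approx\hat s\quad\text{uniformly in }i.
\]
The Sherman--Morrison formula gives $Q_{ii}(1+T_i\kappa_i)=\kappa_i$. As $0<Q_{ii}\le9/\epsilon$, the numbers $1+\hat sT_i$ are bounded below by a positive constant, and
\begin{equation}\label{eq.diag}
Q_{ii}\approx\frac{\hat s}{1+\hat sT_i}\quad\text{uniformly in }i.
\end{equation}

Let $\hat\Lambda_0$ and $\hat\Lambda_1$ be defined like $\Lambda_0$ and $\Lambda_1$, with sample means in place of expectations. Taking the trace of $R(B-\lambda I)=I$ gives $p/b=\frac1b\sum_iT_iQ_{ii}-\lambda\hat s$. By \eqref{eq.diag},
\begin{equation}\label{eq.first}
\lambda\approx\hat\Lambda_0(\hat s).
\end{equation}
Next, put $\zeta_i:=T_iG_i$. The Schur complement of $B-\lambda I$ in $M-\lambda I$ is positive, so
\begin{equation}\label{eq.second}
\lambda<\frac1b\sum_iT_iG_i^2-\frac1b\zeta^TQ\zeta\approx\frac1b\sum_iT_iG_i^2(1-T_iQ_{ii})\approx\hat\Lambda_1(\hat s).
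\end{equation}
To justify the first approximation, multiply the $z_i$ by independent random signs $\varepsilon_i$. This preserves the joint law, $B$, and $\|W\|$, and it replaces $Q_{ij}$ by $\varepsilon_i\varepsilon_jQ_{ij}$. If the $\zeta_i$ with $|G_i|>L$ are set to zero, then the Hanson--Wright inequality for the signs shows that the off-diagonal part of $\zeta^TQ\zeta/b$ is $\approx0$. The effect of this truncation is arbitrarily small for large $L$, since $\|Q\|$ and $\|\zeta\|^2/b$ are bounded and $\frac1b\sum_iG_i^2\mathbf 1_{\{|G_i|>L\}}\approx\E[G^2\mathbf 1_{\{|G|>L\}}]$.

Finally, let $\tilde s:=\min\{\hat s,\frac12\}$. If $\hat s>\frac12$, then $\hat\Lambda_1$ is nonincreasing on $[\frac12,\hat s]$. So is $\hat\Lambda_0$, because the sample version of \eqref{eq.der} is nonincreasing and is negative at $\frac12$. Hence $\hat\Lambda_j(\hat s)\le\hat\Lambda_j(\tilde s)$ for $j\in\{0,1\}$. On $[c_0,\frac12]$ these functions have bounded derivatives, so $\hat\Lambda_j\approx\Lambda_j$ uniformly there. Now \eqref{eq.first} and \eqref{eq.second} give
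\[
\lambda\le\min\{\Lambda_0(\tilde s),\Lambda_1(\tilde s)\}+\epsilon/2\le\Lambda+\epsilon/2,
\]
which is false. Thus $\mathcal E$ has exponentially small probability.
\end{proof}

\begin{theorem}\label{th.eig}
One has $\lambda_{\min}(H)\approx\Lambda(m)-\mu(m)$, and every unit left-most eigenvector $v$ of $H$ satisfies $(u^Tv)^2\approx\rho(m)$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem.lower} with $s=s_\circ$ and Lemma~\ref{lem.upper}. For the second, the function $q\Lambda_1+(1-q)\Lambda_0$ is at least $\Lambda$ at the interior point $s_\circ$, and its derivative there vanishes only if $q=\rho$. So it exceeds $\Lambda$ somewhere whenever $q\ne\rho$. Given $\epsilon>0$, compactness provides $\epsilon'>0$ and finitely many values of $s$ such that each $q\in[0,1]$ with $|q-\rho|\ge\epsilon$ satisfies
\[
q\Lambda_1(s)+(1-q)\Lambda_0(s)>\Lambda+3\epsilon'
\]
for one of them. The two lemmas, applied with $\epsilon'$, exclude these values of $(u^Tv)^2$ w.o.p.
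\end{proof}

\subsection{Large Batches}\label{sec.large}

The criterion $\Gamma>0$ has a simple meaning for large $\delta$. Define
\[
r(m):=\E[T^2G^2]/\E[T^2].
\]
This is the variance of an off-diagonal entry of $H$ in the row of $u$, divided by the variance of an off-diagonal entry outside that row and column.

\begin{lemma}\label{lem.two}
As $\delta\to\infty$, uniformly in $m$,
\begin{equation}\label{eq.expand}
\Gamma(m)=-(1-m^2)\Phi''(m)+(r(m)-2)\sqrt{\E[T^2]/\delta}+O(1/\delta).
\end{equation}
Moreover, if $\Phi''(m)=0$ and $r=r(m)>2$, then $\rho(m)\to(r-2)/(2r-2)$.
\end{lemma}
\begin{proof}
By \eqref{eq.ident},
\begin{equation}\label{eq.diff}
\Lambda_0(s)-\Lambda_1(s)=-(1-m^2)\Phi''(m)-\frac1{\delta s}+s\,\E\Big[\frac{T^2(G^2-1)}{1+sT}\Big].
\end{equation}
From \eqref{eq.der} one finds $s_*=(\delta\,\E[T^2])^{-1/2}(1+O(\delta^{-1/2}))$, and substitution gives \eqref{eq.expand}. In the second case, $\Gamma>0$ for large $\delta$, so \eqref{eq.diff} vanishes at $s_\circ<s_*$. Thus $1/(\delta s_\circ^2)\to(r-1)\E[T^2]$. It follows that $\Lambda_0'(s_\circ)\to(r-2)\E[T^2]$ and $\Lambda_1'(s_\circ)\to-r\,\E[T^2]$, which gives the limit of $\rho$.
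\end{proof}

The first term in \eqref{eq.expand} comes from true curvature and the second from sampling error. When $r>2$, the second term can outweigh \emph{positive} true curvature along $u$, provided that the batch is not too large.

\section{Complexity Analysis}

Call $m\in[0,1)$ an \emph{obstacle} if $\Phi'(m)\ge0$. These are the overlaps at which the negative gradient does not increase $|m|$. Since $\Phi$ is even, $0$ is always an obstacle, and a uniformly random starting point has $m_1\approx0$. For $\bar m\in(0,1)$, define
\[
K(\bar m):=\min\{k:|m_k|>\bar m\}.
\]
Suppose that $\Phi''(0)\ge0$, so that points with $m=0$ are second-order stationary. We show that the behavior of $K(\bar m)$ is decided by the sign of the minimum of $\Gamma$ over the obstacles in $[0,\bar m]$. We do not treat the case in which this minimum is zero.

\subsection{A Dimension-Free Upper Bound}\label{sec.fast}

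\begin{theorem}\label{th.fast}
Suppose that $\Gamma(m)>0$ at every obstacle $m\in[0,\bar m]$. Then, for each sufficiently small $\kappa>0$, there are $\bar\alpha>0$ and $C<\infty$, independent of $n$, with the following properties. Let Algorithm~\ref{alg} use fixed stepsizes $\alpha\in(0,\bar\alpha]$ and $\beta=\sqrt{\kappa\alpha}$.
\begin{enumerate}
\item[(a)] For all large $n$ and every starting point, $\E[K(\bar m)]\le C/\alpha$.
\item[(b)] If also $\lambda_{\min}(\Hess f)>3/\sqrt\delta$ at overlap $\bar m$, then there is $c>0$ such that, w.o.p., $|m_k|\ge\bar m$ during the $e^{cn}$ iterations that follow $K(\bar m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $T/(1+sT)\le T$, we have $\Lambda<\E[T]$. At an obstacle, \eqref{eq.ident} then gives $\Lambda-\mu<-m\Phi'(m)\le0$, and by hypothesis $\rho>0$. The obstacles in $[0,\bar m]$ form a compact set containing $0$. By continuity and Theorem~\ref{th.eig}, this set has a relatively open neighborhood $\mathcal N\subseteq[0,\bar m]$ on which $d_k\ne0$ w.o.p.\ and $(u^Td_k)^2$ is bounded below w.o.p. Hence there is $c_1\in(0,\frac13]$ such that, for large $n$,
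\begin{equation}\label{eq.cases}
\begin{aligned}
\E_k[(\theta^Td_k)^2]&\ge c_1&&\text{if }m_k\in\mathcal N,\\
m_k\ge c_1\ \text{ and }\ \psi(m_k)&\le-c_1&&\text{if }m_k\in[0,\bar m]\setminus\mathcal N.
\end{aligned}
\end{equation}
Here $\E_k$ denotes expectation conditional on the history up to $x_k$. Let $\kappa\le3c_1$ and $\alpha\le1$.

Write $m:=m_k$ and $\Delta:=m_{k+1}-m_k$. By \eqref{eq.update},
\[
\Delta=\theta^Th_k-\tfrac12m\|h_k\|^2+O(\|h_k\|^3)\quad\text{and}\quad\Delta^2=(\theta^Th_k)^2+O(\|h_k\|^3).
\]
The variable $\omega_k$ is independent of $(g_k,d_k)$, with mean $0$ and variance $\frac13$. Therefore, with constants independent of $n$,
\begin{align*}
\E_k[\Delta]&=-\alpha\psi(m)-\tfrac16\kappa\alpha m\,\E_k[\|d_k\|^2]+O(\alpha^{3/2}),\\
\E_k[\Delta^2]&=\tfrac13\kappa\alpha\,\E_k[(\theta^Td_k)^2]+O(\alpha^{3/2}),\qquad \E_k[|\Delta|^3]=O(\alpha^{3/2}).
\end{align*}
Let $\Psi(m):=\cosh(Am)$, with $A>0$ to be chosen. For $m\in[0,\bar m]$, Taylor's theorem gives
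\[
\frac{\E_k[\Psi(m_{k+1})]-\Psi(m)}{\alpha}\ge-A\sinh(Am)\Big(\psi(m)+\frac\kappa6\Big)+\frac{\kappa A^2}6\cosh(Am)\,\E_k[(\theta^Td_k)^2]-C_A\sqrt\alpha,
\]
where $C_A$ is independent of $n$ and $\alpha$. By \eqref{eq.cases}, the first two terms on the right sum to at least $\frac12c_1A\sinh(c_1A)$ outside $\mathcal N$. On $\mathcal N$ they sum to at least
\[
A\cosh(Am)\Big(\tfrac16\kappa c_1A-\max_{[0,\bar m]}|\psi|-1\Big).
\]
Choose $A$ so that both bounds are at least $2$, and then $\bar\alpha$ so that $C_A\sqrt{\bar\alpha}\le1$. By symmetry, $\E_k[\Psi(m_{k+1})]\ge\Psi(m_k)+\alpha$ whenever $|m_k|\le\bar m$. Since $1\le\Psi\le\cosh A$, optional stopping gives $\E[K(\bar m)]\le\cosh(A)/\alpha$. This proves (a).

For (b), take $s=\delta^{-1/2}<\frac12$ and use $T/(1+sT)\ge T-2s$. This gives
\[
\Lambda-\mu\ge\min\{\E[T],\E[TG^2]\}-\mu-3/\sqrt\delta=\lambda_{\min}(\Hess f)-3/\sqrt\delta.
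\]
So there is an interval $[\bar m,\bar m+\eta]\subset(0,1)$ on which $d_k=0$ w.o.p. By \eqref{eq.true}, we may also assume that $\psi\le-2c_2<0$ there. For $m_k$ in this interval and small $\bar\alpha$, it follows from \eqref{eq.update} and \eqref{eq.grad} that, w.o.p.,
\[
m_{k+1}\ge\frac{m_k+c_2\alpha}{\sqrt{1+C_g^2\alpha^2}}\ge m_k.
\]
If $m_k>\bar m+\eta$, then w.o.p.\ $m_{k+1}\ge m_k-C_g\alpha-\beta\ge\bar m$, again for small $\bar\alpha$. Symmetry and a union bound over the iterations complete the proof.
\end{proof}

Two remarks relate this result to the conditions in \cite{CR}.
\begin{itemize}
\item The framework in \cite{CR} allows $d_k$ to have any fixed length. The ratio $\beta/\alpha$ can therefore be absorbed into $d_k$, which gives the equal fixed stepsizes considered there.
\item Exact eigenvectors are not needed. It suffices that the unit vector $d_k$ satisfies $d_k^TH_kd_k\le\gamma\lambda_{\min}(H_k)$ for a constant $\gamma<1$ close enough to $1$. Indeed, near the obstacles, Lemma~\ref{lem.lower} with $s=s_*$ gives, w.o.p.,
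\[
\Gamma\,(u^Td_k)^2\ge\Lambda_0(s_*)-\Lambda-(1-\gamma)|\Lambda-\mu|-\epsilon.
\]
Since $\Lambda_0(s_*)>\Lambda$ when $\Gamma>0$, the bounds \eqref{eq.cases} still hold.
\end{itemize}

\subsection{An Exponential Lower Bound}\label{sec.slow}

We prove the converse for a class of noise rules, so that it also applies to competing methods. A rule draws a tangent vector $d_k$ with $\|d_k\|\le1$ from a law that depends on $x_k$, independently of $g_k$. We call the rule \emph{blind at} $m_0\in[0,1)$ if $\theta^Td_k\approx0$ uniformly for $|m_k|$ in a neighborhood of $m_0$. There are three cases of interest.
\begin{itemize}
\item No noise ($d_k=0$) and isotropic noise ($d_k$ uniform among unit tangent vectors) are blind everywhere.
\item Curvature noise computed from the true Hessian is blind wherever $\Phi''>0$. By \eqref{eq.true}, all left-most eigenvectors are then orthogonal to $u$.
\item The rule in Algorithm~\ref{alg} is blind wherever $\Gamma<0$, by Theorem~\ref{th.eig}.
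\end{itemize}

\begin{theorem}\label{th.slow}
Let the noise rule be blind at an obstacle $m_0$. If $m_0=0$, suppose also that $\Phi''(0)\ge0$. Let $x_1$ be uniform on the sphere, and let $\bar m\in(0,1)$ satisfy $\bar m\ge m_0$. There is $\bar\alpha>0$ such that, in each of the following cases, $K(\bar m)\ge e^{cn}$ w.o.p.\ for some $c>0$.
\begin{enumerate}
\item[(a)] The stepsizes $\alpha\in(0,\bar\alpha]$ and $\beta\in[0,\bar\alpha]$ are fixed and independent of $n$.
\item[(b)] One has $\Phi'(m_0)>0$, and the stepsizes $\alpha_k,\beta_k\in[0,\bar\alpha]$ satisfy $\beta_k\le\chi\alpha_k$ for an arbitrary constant $\chi$. They may otherwise depend on $k$, on $n$, and on the past.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\eta>0$ so that blindness holds for $m_k$ in $\mathcal I:=[m_0-\eta,m_0+\eta]\subset(-1,1)$ and in $-\mathcal I$. Choose $\bar\alpha$ so that $(C_g+1)\bar\alpha\le\eta$ and $\bar\alpha\max_{\mathcal I}|\psi'|\le1$. We will find a level $\hat m\in\mathcal I\cap(0,\bar m]$, with $\hat m\ge m_0$, such that
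\begin{equation}\label{eq.trap}
|m_k|\le\hat m\quad\Longrightarrow\quad m_{k+1}\le\hat m\ \text{ w.o.p., uniformly in }x_k.
\end{equation}
The same argument applies to $-m_k$. Since $|m_1|\le\hat m$ w.o.p., a union bound then proves the theorem.

If $m_k<m_0-\eta$, then \eqref{eq.trap} holds because $\|h_k\|\le\eta$ w.o.p. Otherwise, $m_k\in\mathcal I$. The map $m\mapsto m-\alpha_k\psi(m)$ is nondecreasing on $\mathcal I$. Hence \eqref{eq.grad} and blindness give, for each $\epsilon>0$ and w.o.p.,
\begin{equation}\label{eq.num}
m_k+\theta^Th_k\le\hat m-\alpha_k\psi(\hat m)+(\alpha_k+\beta_k)\epsilon.
\end{equation}
In case (b), take $\hat m:=m_0$ and $\epsilon:=\psi(m_0)/(1+\chi)$. The right-hand side is at most $\hat m$, so \eqref{eq.trap} follows from \eqref{eq.update}.

In case (a) we also use the denominator in \eqref{eq.update}. Let $\Pi$ be the orthogonal projector onto $\{x_k,\theta,d_k\}^\perp$, which has rank at least $n-3$. Conditionally on $d_k$ and on the weights $\ell_i':=\ell'(\tilde a_i^Tx_k,\tilde y_i)$, the vector $\Pi g_k$ is centered Gaussian with covariance $n^{-2}\sum_i(\ell_i')^2\,\Pi$. Therefore
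\[
\|h_k\|^2\ge\alpha^2\|\Pi g_k\|^2\approx\alpha^2\,\E[\ell'(Z,y)^2].
\]
The last expectation is continuous in $m$. It is also positive: $Z$ has full support given $y$, so its vanishing would force $T=0$ almost surely. Thus there is $\nu>0$ such that $\sqrt{1+\|h_k\|^2}\ge1+\nu$ w.o.p., uniformly on $\mathcal I$.

If $m_0>0$, take $\hat m:=m_0$. If $m_0=0$, then $\psi(0)=0$ and $\psi'(0)\ge0$, and we take $\hat m>0$ sufficiently small. In both cases, $-\alpha\psi(\hat m)\le\nu\hat m/2$. With $\epsilon:=\nu\hat m/(2\alpha+2\beta)$, the right-hand side of \eqref{eq.num} is at most $(1+\nu)\hat m$. This proves \eqref{eq.trap}.
\end{proof}

\subsection{Behavior Near Degenerate Saddle Points}\label{sec.saddle}

The information exponent is the order of the first nonzero derivative of $\Phi$ at $0$. When it exceeds two, the outcome for large batches is decided by $r(0)$ alone.

\begin{theorem}\label{th.saddle}
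Suppose that $\Phi''(0)=0$ and that $\Phi'<0$ on $(0,1)$. The following hold for every sufficiently large $\delta$ and every $\bar m\in(0,1)$.
\begin{enumerate}
\item[(a)] If $r(0)>2$, then there are fixed stepsizes for which Algorithm~\ref{alg} reaches $|m_k|>\bar m$ from any starting point using $O(1)$ iterations and $O(n)$ samples in expectation.
\item[(b)] If $r(0)<2$, then, from a uniformly random starting point and for all sufficiently small fixed stepsizes, it needs $e^{\Omega(n)}$ iterations w.o.p.
\end{enumerate}
With no noise or with isotropic noise, the conclusion of (b) holds for every value of $r(0)$.
\end{theorem}
\begin{proof}
The only obstacle is $0$. By Lemma~\ref{lem.two}, $\Gamma(0)$ has the sign of $r(0)-2$ for large $\delta$ whenever $r(0)\neq2$. Apply Theorems~\ref{th.fast} and~\ref{th.slow}.
\end{proof}

Both cases occur for every even information exponent $j\ge4$, and they occur for the same objective function. Let $\varphi\ge0$ be a nonzero, even, smooth function with compact support in $\{|t|>\sqrt2\}$. For even $j\ge2$, define
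\[
\sigma_j(t):=e^{t^2/2}\varphi^{(j)}(t)\quad\text{and}\quad C_j(m):=\E[\sigma_j(U)\sigma_j(Z)]=\sum_ic_{ji}^2m^i,
\]
where the $c_{ji}$ are the normalized Hermite coefficients of $\sigma_j$. Integration by parts shows that $c_{ji}=0$ for $i<j$ and $c_{jj}\ne0$. The coefficients decay faster than any power of $i$, so $C_j$ is smooth on $[-1,1]$, and $C_j'>0$ on $(0,1]$.

Let $y=\sigma_j(U)\pm\varsigma$, with an independent random sign, and let $\ell(t,y)=-c_\ell\,y\,\sigma_j(t)$, where $c_\ell>0$ is small enough that $|\ell''|\le1$. Then $\E[T^2]$ is continuous and positive on $[-1,1]$. (For the endpoints, note that $\sigma_j\sigma_j''\not\equiv0$, since $\int\sigma_j\sigma_j''=-\int(\sigma_j')^2$.) So Assumption~\ref{ass} holds for large $\delta$. The function $\Phi=-c_\ell C_j$ has information exponent $j$ and is unaffected by the label noise. At $m=0$, the variable $Z$ is independent of $(G,y)$ and $G=U$, so
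\[
r(0)=\frac{\E[\sigma_j(U)^2U^2]+\varsigma^2}{\E[\sigma_j(U)^2]+\varsigma^2}.
\]
Hence case (a) holds if $\varsigma^2<\E[\sigma_j(U)^2(U^2-2)]$, and case (b) holds if this inequality is reversed. The threshold is positive by the choice of the support of $\varphi$.

\subsection{Behavior Near Spurious Local Minimizers}\label{sec.spurious}

At a degenerate saddle point, SG can still escape in polynomial time if its stepsize shrinks with $n$ \cite{BGJ}. At a local minimizer this remedy fails, and so does exact curvature information. The next theorem answers the question posed in the introduction.

\begin{theorem}\label{th.main}
There are a loss, a label law, and a batch ratio $\delta$, all independent of $n$, with the following properties. The global minimizers of \eqref{prob} are $\pm\theta$, every point orthogonal to $\theta$ is a local minimizer, and $\Phi''(0)>0$. Moreover:
\begin{enumerate}
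\item[(a)] For every $\epsilon>0$ there are arbitrarily small fixed stepsizes and an index $N$, all independent of $n$, such that Algorithm~\ref{alg} satisfies
\[
\Prob\big(f(x_N)\le f_{\inf}+\epsilon\big)\ge1-\epsilon
\]
for every starting point and all large $n$.
\item[(b)] Suppose instead that $d_k$ is zero, or isotropic, or computed from the true Hessian, or computed from a batch of size $\lceil\delta'n\rceil$ for any sufficiently large fixed $\delta'$. Let $x_1$ be uniform on the sphere and let the stepsizes be as in Theorem~\ref{th.slow}(b). Then there is $c>0$ such that, w.o.p.,
\[
f(x_k)\ge\Phi(0)>f_{\inf}\quad\text{for all }k\le e^{cn}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $\tau\in[0,1]$, let
\[
y=\sigma_4(U)+\tau\sigma_2(U)\quad\text{and}\quad\ell(t,y)=-c_\ell\,y\,\big(\sigma_4(t)-\tau\sigma_2(t)\big),
\]
with $c_\ell>0$ chosen so that $|\ell''|\le1$ for all such $\tau$. The pair $(U,Z)$ is exchangeable, so the cross terms cancel and
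\[
\Phi=-c_\ell\,(C_4-\tau^2C_2).
\]
In particular, $\Phi''(0)=2c_\ell\tau^2c_{22}^2>0$ for $\tau>0$.

First take $\tau=0$. This is the example of \S\ref{sec.saddle} with $\varsigma=0$, so $r(0)>2$. Since $\Phi'(1)<0$, it follows from \eqref{eq.true} that $\Hess f$ is uniformly positive definite for overlaps in some interval $[m_\sharp,1]$ with $0<m_\sharp<1$. Using Lemma~\ref{lem.two}, fix $\delta$ so large that
\begin{equation}\label{eq.open}
\delta\min_m\E[T^2]>10,\qquad\Gamma(0)>0,\qquad\min_{m\in[m_\sharp,1]}\lambda_{\min}(\Hess f)>3/\sqrt\delta.
\end{equation}
The quantities $\E[T^2]$, $\Gamma$, $\Phi'$, and $\Phi''$ are jointly continuous in $(m,\tau)$. Hence there is $\eta\in(0,m_\sharp)$ such that, for all small $\tau$, the inequalities \eqref{eq.open} persist and $\Gamma>0$ on $[0,\eta]$. Fix $\tau>0$ so small that, in addition, $\Phi'<0$ on $[\eta,1]$ and $\Phi(1)<\min_{[0,\eta]}\Phi$. The claims about the minimizers follow, and $\Gamma$ is positive at every obstacle.

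For (a), choose $\bar m\in[m_\sharp,1)$ with $\Phi(\bar m)\le f_{\inf}+\epsilon$. Both parts of Theorem~\ref{th.fast} apply. By Markov's inequality, $K(\bar m)\le N:=\lceil2C/(\alpha\epsilon)\rceil$ with probability at least $1-\epsilon/2$. On this event, $|m_N|\ge\bar m$ except with exponentially small probability.

For (b), choose $m_0>0$ so that $\Phi''>0$ on $[0,m_0]$. Then $\Phi'(m_0)>0$, and $\Phi\ge\Phi(0)$ on $[-m_0,m_0]$. The first three rules are blind at $m_0$. So is the fourth, since \eqref{eq.expand} gives $\Gamma(m_0)<0$ for all large batch ratios $\delta'$. Apply Theorem~\ref{th.slow}(b) with $\bar m=m_0$.
\end{proof}

The stepsizes in (a) can be chosen to be admissible in (b), so the two methods being compared need differ only in the accuracy of the Hessian. At the spurious minimizers, the direction used in (a) has true curvature $d_k^T(\Hess f)d_k\approx\rho(0)\Phi''(0)>0$. The method thus escapes along directions that an exact curvature test would reject.

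\section{Conclusion}

We have asked whether the sampling error in a negative curvature direction can help an optimization method. For curvature noise on Gaussian single-index problems it can, and the sign of $\Gamma$ at the obstacles determines when. The error allows the method to pass saddle points of arbitrarily high order, and even spurious local minimizers, in a number of iterations independent of the dimension. Making the Hessian more accurate can then increase the iteration count exponentially. Our analysis relies on Gaussian features, bounded losses, and the sphere constraint, and its constants can be large. It remains open whether the same mechanism contributes to the gains observed in \cite{CR} when training a neural network with a related method.

\begin{thebibliography}{99}\small
\bibitem{Arjevani} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
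\bibitem{Arnaboldi} L.~Arnaboldi, Y.~Dandi, F.~Krzakala, L.~Pesce, and L.~Stephan. Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459, 2024.
\bibitem{BGHJ} G.~Ben Arous, R.~Gheissari, J.~Huang, and A.~Jagannath. Local geometry of high-dimensional mixture models: effective spectral theory and dynamical transitions. arXiv:2502.15655, 2025.
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{Berahas} A.~S.~Berahas, R.~Bollapragada, and W.~Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625, 2026.
\bibitem{CR} F.~E.~Curtis and D.~P.~Robinson. Exploiting negative curvature in deterministic and stochastic optimization. \emph{Math. Program.} 176, 2019. arXiv:1703.00412.
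\bibitem{Damian} A.~Damian, E.~Nichani, R.~Ge, and J.~D.~Lee. Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models. NeurIPS, 2023.
\bibitem{Dandi} Y.~Dandi, E.~Troiani, L.~Arnaboldi, L.~Pesce, L.~Zdeborov\'a, and F.~Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents. ICML, 2024.
\bibitem{Ge} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.
\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{Kovacevic} F.~Kova\v{c}evi\'c, H.~C.~Ji, D.~Wu, M.~Soltanolkotabi, and M.~Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431, 2026.
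\bibitem{Lee} J.~D.~Lee, K.~Oko, T.~Suzuki, and D.~Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.
\bibitem{Liao} Z.~Liao and M.~W.~Mahoney. Hessian eigenspectra of more realistic nonlinear models. arXiv:2103.01519, 2021.
\bibitem{LiuYang} M.~Liu and T.~Yang. On noisy negative curvature descent: competing with gradient descent for faster non-convex optimization. arXiv:1709.08571, 2017.
\bibitem{LuLi} Y.~M.~Lu and G.~Li. Phase transitions of spectral initialization for high-dimensional nonconvex estimation. \emph{Inf. Inference} 9, 2020. arXiv:1702.06435.
\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{MW} A.~Montanari and Z.~Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.
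\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wei} S.~Wei, A.~Damian, and J.~D.~Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.
\end{thebibliography}

\end{document}
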